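# The Average-Case Accuracy of Stability Region Approximations for Binary Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kılınç-Karzan, Toriello, Ahmed, Nemhauser and Savelsbergh bracket the stability region of a solution between an inner and an outer neighborhood, both computed from a starting cost. With $n$ binary variables, either can be wrong by a factor of nearly $n$. We ask how accurate they are for a typical starting cost. We complement variables so that the solution is zero, draw the starting cost uniformly from the part of the region above a fixed interior point, and measure distances along a fixed positive direction. For every problem, the expected distance to the inner boundary is at least $(n+1)/(2n)$ times the expected distance to the true boundary, and this constant is best possible. The outer boundary is exact along the direction with probability at least $1/e$. In the same model, a fixed positive perturbation that destroys optimality with small probability $q$ lands between the neighborhoods with probability $O(q^2)$.

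*Key words:* Stability analysis, binary integer programming, average-case analysis, Simes' inequality.

## 1 Introduction

A planner who has solved an integer program with estimated costs may have to decide, as soon as the true costs arrive, whether the solution is still optimal. The costs for which it is optimal form its stability region, a polyhedron that can have exponentially many facets. Kılınç-Karzan et al. [9] prepare for this decision by finding, for each of the $n$ binary variables, the best solution in which that variable is flipped. The sorted losses of these solutions define an inner neighborhood, and the solutions themselves define an outer neighborhood. Only costs in the uncertainty region between the two are left undecided.

Either neighborhood can misjudge the distance to the boundary by a factor of nearly $n$. Yet in the assignment experiments of [9], with 25 to 400 variables, the average true distance is 1.0 to 2.5 times the average inner distance, and within 2% of the average outer distance. That paper also observes that any cost in the stability region can start the construction, and that the result depends on the choice. This suggests a question: how good are the neighborhoods obtained from a *typical* starting cost?

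In our model the problem is arbitrary, and variables are complemented so that the solution is zero. The stability region is unbounded, so we draw the starting cost uniformly from its part above an arbitrary interior point. Distances are measured along a positive direction chosen independently of the starting cost.

Our main contribution is to show that, in this model, the loss does not grow with the dimension. On average, the inner neighborhood reaches more than half way to the true boundary, and we find the exact worst-case fraction for each $n$. The outer neighborhood gives the exact distance with probability at least $1/e$. The two behave differently in the tails. The probability of an error by a factor $R$ decays exponentially in $R$ for the inner neighborhood, whereas its worst value over all problems is $R^{-1+o(1)}$ for the outer one. We also bound the probability that a fixed positive perturbation is left undecided, and the probability that the stored solutions miss the new optimum. Both are of second order in the probability that the optimum changes.

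Earlier work on stability radii is surveyed in [14], and their computation is treated in [6]. Exact regions are obtained by multiobjective optimization in [1], and bounds for perturbed problems are extracted from branch-and-bound trees in [7]. The closest probabilistic results are the isolation lemmas of [2,10] and Friedlander's smoothed analysis of the stability radius under Gaussian noise [8]. These estimate the true optimality gap or radius. We compare the true distance with a computed approximation to it, and know of no earlier comparison that is independent of both the problem and the dimension. Our proofs borrow the one-coordinate threshold argument of [2,10], and the description of level sets of the distance as translates of the region, which is also used in [8]. Proposition 3.1 adapts an argument from multiple testing [3,4], where it yields Simes' inequality [13] under positive dependence; see also [11].

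Section 2 sets up the model. Sections 3 and 4 analyze the inner and outer neighborhoods. Section 5 treats the uncertainty region, the solution list and random instances, and Section 6 lists open questions.

## 2 The Stability Region and a Random Starting Cost

Let $n\ge2$ and $N=\{1,\dots,n\}$, and let $P(c)$ be the problem
$$\max\{c\cdot x+h(y):(x,y)\in X,\ x\in\{0,1\}^n\}.$$
For each feasible $x$, we assume that $\upsilon(x)=\max\{h(y):(x,y)\in X\}$ is attained, and we identify $x$ with a best completion $(x,y)$. After complementing variables, the solution under study is $x^*=0$.

Let $F$ be the set of nonzero feasible $x$, and put $w(x)=\upsilon(0)-\upsilon(x)$. The *regret* of $x$ and the *stability region* of $x^*$ are
$$r(x,c)=w(x)-c\cdot x,\qquad C=\{c\in\mathbb R^n:r(x,c)\ge0\ \ \forall x\in F\}.$$
We discard variables that vanish on all of $F$. Every pair $(F,w)$ arises from some problem, as one sees by letting $y$ be a copy of $x$.

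For $c\in\mathbb R^n$, let $x^j(c)$ minimize $r(x,c)$ over $\{x\in F:x_j=1\}$, with ties broken by one fixed order on $F$. Ties occur only on a null set of costs. The minimum value $r_j(c)$ is the *tolerance* of variable $j$.

**Definition 2.1** *The inner and outer neighborhoods of a starting cost $c\in C$ are*
$$C^-(c)=\Big\{c+\delta:\ \delta\ge0,\ \sum_{i:\,r_i(c)\le r_j(c)}\delta_i\le r_j(c)\ \ \forall j\in N\Big\},$$
$$C^+(c)=\{c':r(x^j(c),c')\ge0\ \ \forall j\in N\}.$$

These are the sets of [9, Theorem 3.3 and Proposition 3.1], where it is shown that $C^-(c)\subseteq C\subseteq C^+(c)$.

Fix a direction $d$ with positive entries, and write
$$D_c(t)=\sum_{i:\,r_i(c)\le t}d_i,\qquad m_j(c)=d\cdot x^j(c).$$
The largest steps along $d$ from $c$ that stay in $C^-(c)$, $C$ and $C^+(c)$ are
$$\lambda^-=\min_{j}\frac{r_j}{D_c(r_j)},\qquad \lambda^*=\min_{x\in F}\frac{r(x,c)}{d\cdot x},\qquad \lambda^+=\min_j\frac{r_j}{m_j}.$$
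When $d$ is the all-ones vector $\mathbf 1$, the step $\lambda^*$ is the stability radius. A minimizer in the formula for $\lambda^*$ is an *exit solution*. It is unique for almost every $c$, because the gradients $-x/(d\cdot x)$ are distinct.

Since $d_i\lambda^+\le r_i$ for all $i$, we have $\lambda^-\le\lambda^*\le\lambda^+\le n\lambda^-$. Either neighborhood can be responsible for the factor $n$.

**Example 1** Let $c=0$, $d=\mathbf 1$, $F=\{e_1,\dots,e_n\}$ and $w\equiv1$. Then $\lambda^-=1/n$ and $\lambda^*=1$. Now add $\mathbf 1$ to $F$ with $w(\mathbf 1)=1+\eta$, where $0<\eta<1$. Then $\lambda^*=(1+\eta)/n$, while $\lambda^+=1$.

**Definition 2.2** *Fix a point $a$ in the interior of $C$. A* random starting cost *is a uniform point of $K=\{c\in C:c\ge a\}$.*

Until Section 5.1, probabilities refer to this distribution. In proofs we translate so that $a=0$, which makes $w$ positive. Then $K$ is a full-dimensional polytope. It is also *down-closed*: if $0\le c'\le c\in K$, then $c'\in K$.

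**Lemma 2.1** *Let $c'=c+te_j$ with $t\ge0$.*

*i) We have $x^j(c')=x^j(c)$, $r_j(c')=r_j(c)-t$, and $r_i(c')\le r_i(c)$ for all $i$.*

*ii) If the $j$-th entry of $x^i(c')$ is zero, then $x^i(c)=x^i(c')$ and $r_i(c)=r_i(c')$.*

*iii) If $c\in K$, then $c'\in K$ exactly when $t\le r_j(c)$. In that case $\lambda^-(c')\le\lambda^-(c)$.*

*Proof.* The step lowers by $t$ the regret of each solution with $x_j=1$ and leaves the other regrets unchanged. This gives everything except the last assertion. For that, note that $D_{c'}\ge D_c$ and $\lambda^-(c)=\min\{s/D_c(s):D_c(s)>0\}$. ■

We write $|A|$ for Lebesgue measure in the appropriate dimension, with a nonempty subset of $\mathbb R^0$ having measure one. The projections $\pi_j$ and $\pi_{ij}$ delete the indicated coordinates. Every set we project is *semilinear*, meaning a finite Boolean combination of halfspaces, so its projections are measurable. For such a set $A\subseteq K$, define
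$$\sigma(A)=\frac1{|K|}\sum_j d_j|\pi_jA|.$$

For a down-closed polytope $Q$ in some of the coordinates and $u\ge0$, let $Q_u=\{c\ge0:c+ud\in Q\}$, with $d$ restricted to those coordinates. Thus $K_u=\{c\in K:\lambda^*(c)\ge u\}$. Put
$$S(u)=\frac{|K_u|}{|K|},\qquad p(u)=\sigma(K_u),\qquad p_2(u)=\frac1{|K|}\sum_j\sum_{i\ne j}d_id_j|\pi_{ij}K_u|,\qquad \beta=p(0).$$

**Lemma 2.2** *For $0\le u\le s$,*
$$S(u)-S(s)=\int_u^sp(v)\,\mathrm dv,\qquad p(u)-p(s)\ge\int_u^sp_2(v)\,\mathrm dv.$$
*In particular, $p$ is the density of $\lambda^*$.*

*Proof.* Let $Q$ be a down-closed polytope. The translate $Q_t+td$ consists of the points of $Q$ with $\min_i c_i/d_i\ge t$. Split the other points according to the index $i$ attaining this minimum; the overlaps are null. The section of the $i$-th part at $c_i=vd_i$ is a translate of $\{c\in Q_v:c_i=0\}$. This is a copy of $\pi_iQ_v$, since $Q_v$ is down-closed. Hence
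$$|Q|=|Q_t|+\int_0^t\sum_i d_i|\pi_iQ_v|\,\mathrm dv. \tag{1}$$
Taking $Q=K_u$ and $t=s-u$ gives the first statement.

Next take $Q=\pi_jK_u$. If $c\in K_{u+v}$, then $c+vd\in K_u$, so $Q_v\supseteq\pi_jK_{u+v}$. Now (1) gives
$$|\pi_jK_u|\ge|\pi_jK_s|+\int_u^s\sum_{i\ne j}d_i|\pi_{ij}K_v|\,\mathrm dv.$$
Multiply by $d_j/|K|$ and sum over $j$. ■

**Lemma 2.3** *Let $g=S^{1/n}$. Whenever $S(u)>0$,*
$$\beta u\le n(1-g(u))\le\ln\frac1{S(u)}, \tag{2}$$
$$u\,p(u)\ge n\,g(u)^{n-1}(1-g(u))\ge S(u)\ln\frac1{S(u)}. \tag{3}$$
*Moreover, $p_2(0)\le\beta^2$.*

*Proof.* We have $K_u=\{c\ge0:c\cdot x\le w(x)-u\,d\cdot x\ \ \forall x\in F\}$. Thus $S(u)>0$ exactly on the interval $[0,\bar u)$ where all right-hand sides are positive. For $u$ in this interval and $0<\eta<1$, all $v\ge0$ close enough to $u$ satisfy $(1-\eta)K_u\subseteq K_v\subseteq(1+\eta)K_u$. So $p$ and $p_2$ are continuous there, and $g'=-p/(ng^{n-1})$.

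By the Brunn–Minkowski theorem [12], the $n$-th root of the volume of parallel sections of a convex body in $\mathbb R^{n+1}$ is concave on its support. Applying this to $\{(c,u):u\ge0,\ c\in K_u\}$ shows that $g$ is concave on $[0,\bar u)$. Therefore
$$ug'(u)\le g(u)-1\le ug'(0).$$
This gives the first inequalities in (2) and (3). The second ones follow from $1-g\le\ln(1/g)\le(1-g)/g$.

Finally, Lemma 2.2 gives $S(u)\ge1-\beta u+p_2(0)u^2/2+o(u^2)$ as $u\downarrow0$, while (2) gives $S(u)\le e^{-\beta u}$. Compare the second-order terms. ■

## 3 The Inner Neighborhood

When $d=\mathbf 1$, we have $\lambda^-=\min_k r_{(k)}/k$, where $r_{(k)}$ is the $k$-th smallest tolerance. Up to scaling, this is the statistic of Simes' test [13]. The tolerances are generally dependent, but Lemma 2.1 supplies the monotonicity that the arguments of [3,4] require.

**Proposition 3.1** *Let $\varepsilon>0$, and let $A\subseteq\{c\in K:\lambda^-(c)\le\varepsilon\}$ be semilinear. Then*
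$$\Pr(A)\le\varepsilon\,\sigma(A).$$
*In particular, $\Pr(\lambda^-\le\varepsilon)\le\beta\varepsilon$.*

*Proof.* Define
$$T(c)=\max\{t\ge0:t\le\varepsilon D_c(t)\}.$$
The maximum exists because $D_c$ is bounded and nondecreasing. By Lemma 2.1, $T$ is nondecreasing in each coordinate of $c$.

Almost every $c\in A$ has positive tolerances. For such $c$, some $j$ satisfies $0<r_j\le\varepsilon D_c(r_j)$. Hence $T(c)>0$, and
$$1\le\varepsilon\sum_jd_j\frac{\mathbb 1[r_j(c)\le T(c)]}{T(c)}. \tag{4}$$

Fix a line parallel to $e_j$ and parametrize its points in $K$ by $r=r_j$. Along the line, $T$ is a nonincreasing function of $r$. Let $J=\{r>0:r\le T(r)\}$. For $r,r'\in J$,
$$T(r)\ge T(\max\{r,r'\})\ge r'.$$
Thus $T\ge\sup J$ on $J$, and
$$\int_J\frac{\mathrm dr}{T(r)}\le1. \tag{5}$$
Integrate (4) over $A$, using (5) on each line that meets $A$. This gives $|A|\le\varepsilon\sum_jd_j|\pi_jA|$. The last assertion follows from $\sigma(A)\le\sigma(K)=\beta$. ■

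The same number $\beta$ now bounds $\lambda^-$ from below and $\lambda^*$ from above, so it cancels in a comparison.

**Theorem 3.2** *For a random starting cost and any fixed $d>0$,*
$$\mathbb E\lambda^-\ge\frac{n+1}{2n}\,\mathbb E\lambda^*.$$

*Proof.* Proposition 3.1 and (2) give
$$\mathbb E\lambda^-\ge\int_0^{1/\beta}(1-\beta u)\,\mathrm du=\frac1{2\beta},\qquad
\mathbb E\lambda^*\le\int_0^{n/\beta}\Big(1-\frac{\beta u}n\Big)^n\mathrm du=\frac n{(n+1)\beta}.\quad ■$$

**Example 2** Consider the unconstrained problem $\max\{c\cdot x:x\in\{0,1\}^n\}$, with $a=-\mathbf 1$ and $d=\mathbf 1$. The tolerances $r_j=-c_j$ are independent and uniform on $[0,1]$, so $\mathbb E\lambda^*=\mathbb Er_{(1)}=1/(n+1)$. For such variables, Simes [13] proved that $\min_k nr_{(k)}/k$ is uniform on $[0,1]$. Hence $\mathbb E\lambda^-=1/(2n)$, and Theorem 3.2 is tight for every $n$.

This example also shows what is gained in [9] by enlarging the simplex with vertices $c$ and $c+r_je_j$, which is the region of the classical 100% rule [5]. The simplex allows only the step $1/\sum_jr_j^{-1}$. Each variable $\min\{r_j^{-1},n\}$ has mean $1+\ln n$ and variance at most $2n$. By Chebyshev's inequality, the step is at most $2/(n\ln n)$ with probability tending to one. The enlargement thus removes a logarithmic loss.

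Applying Proposition 3.1 to smaller sets controls the ratio of the two distances at the same starting cost.

**Theorem 3.3** *For a random starting cost, any fixed $d>0$ and any $R\ge2$,*
$$\Pr(\lambda^*>R\lambda^-)\le Re^{2-R}.$$

*Proof.* Fix $\varepsilon>0$ and let $A_u=\{c\in K:\lambda^-\le\varepsilon,\ \lambda^*>u\}$. Where the exit solution $x$ is unique, the gradient of $\lambda^*$ is $-x/(d\cdot x)$. So, almost everywhere,
$$\sum_jd_j|\partial_j\lambda^*|=1. \tag{6}$$

Let $0\le u<v$. Starting from a point of $A_v$, raise $c_j$ until $r_j=0$. The inequality $\lambda^-\le\varepsilon$ persists, while the continuous piecewise linear function $\lambda^*$ falls from above $v$ to zero. The integral of $|\partial_j\lambda^*|$ over the part of this line in $A_u\setminus A_v$ is therefore at least $v-u$. By (6) and Proposition 3.1,
$$\Pr(A_u)-\Pr(A_v)\ge(v-u)\sigma(A_v)\ge\frac{v-u}{\varepsilon}\Pr(A_v).$$
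Apply this on successively finer subdivisions of $[\varepsilon,(R-1)\varepsilon]$. We obtain
$$\Pr\big(\lambda^-\le\varepsilon,\ \lambda^*>(R-1)\varepsilon\big)\le e^{2-R}\Pr(A_\varepsilon)\le e^{2-R}\varepsilon\,p(\varepsilon), \tag{7}$$
where the last step uses Proposition 3.1 and $A_\varepsilon\subseteq K_\varepsilon$.

If $\lambda^*>R\lambda^->0$, the event on the left occurs for every $\varepsilon\in[\lambda^-,R\lambda^-/(R-1)]$. Integrating (7) against $\mathrm d\varepsilon/\varepsilon$ gives
$$\ln\frac R{R-1}\cdot\Pr(\lambda^*>R\lambda^-)\le e^{2-R}.$$
The logarithm is at least $1/R$. ■

## 4 The Outer Neighborhood

The outer neighborhood is exact along $d$ when an exit solution belongs to the list $x^1(c),\dots,x^n(c)$. We first bound how often a listed solution changes as the cost moves. By Lemma 2.1, $x^j(c)$ and $m_j(c)$ depend only on $\pi_jc$.

**Lemma 4.1** *Let $Q\subseteq\mathbb R^{N\setminus\{j\}}$ be a polytope and let $u\ge0$. The set of points $\pi_jc\in Q$ with $x^j(c+ud)\ne x^j(c)$ has measure at most $u\sum_{i\ne j}d_i|\pi_iQ|$.*

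*Proof.* Pass from $c$ to $c+ud$ one coordinate at a time, in a fixed order. Varying only $c_i$ preserves the ranking among solutions with $x_i=0$, and the ranking among those with $x_i=1$. Hence $x^j$ changes at most once along any line parallel to $e_i$. With the other coordinates fixed, step $i$ can therefore change $x^j$ only for $c_i$ in an interval of length $ud_i$. Integrate over $\pi_iQ$ and sum over $i\ne j$. ■

**Proposition 4.2** *For every $s\ge0$, we have $\Pr(\lambda^+=\lambda^*\le s)\ge s\,p(s)$.*

*Proof.* Let $G_j$ be the set of $c\in K$ such that $\lambda^*(c)\le s$ and $x^j(c)$ is an exit solution. On $G_j$ we have $\lambda^+=\lambda^*\le s$. If the exit solution $x$ is unique, every $j$ with $c\in G_j$ has $x_j=1$ and $m_j=d\cdot x$, so $\sum_{j:\,c\in G_j}d_j/m_j\le1$. It follows that
$$\Pr(\lambda^+=\lambda^*\le s)\ge\frac1{|K|}\sum_jd_j\int_{G_j}\frac{\mathrm dc}{m_j(c)}. \tag{8}$$

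**Claim 1** *Let $0\le u\le s$. Suppose $c^0$ satisfies $c^0_j=0$, $\pi_jc^0\in\pi_jK_u$ and $x^j(c^0+ud)=x^j(c^0)$. Then the point $c$ of the line $c^0+\mathbb Re_j$ with $r_j(c)=um_j(c^0)$ belongs to $G_j$.*

*Proof of claim.* Write $x=x^j(c^0)$. Since $K_u$ is down-closed, $c^0\in K_u$. Hence $c_j=r(x,c^0)-u\,d\cdot x\ge0$.

Let $x'\in F$. If $x'_j=0$, then $r(x',c+ud)=r(x',c^0+ud)\ge0$. If $x'_j=1$, then $r(x',c+ud)\ge r(x,c+ud)=0$, because $x=x^j(c+ud)$. So $c\in K$, $\lambda^*(c)=u$, and $x=x^j(c)$ is an exit solution. ■

In the $j$-th integral of (8), replace the variable $c_j$ by $u=r_j/m_j$. Since $m_j$ is constant on each line, the Jacobian cancels the denominator. The claim and Lemma 4.1, applied to $Q=\pi_jK_u$, show that this integral is at least
$$\int_0^s\Big(|\pi_jK_u|-u\sum_{i\ne j}d_i|\pi_{ij}K_u|\Big)\mathrm du.$$
The right side of (8) is thus at least $\int_0^s(p(u)-up_2(u))\,\mathrm du$. To finish, Lemma 2.2 gives
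$$\int_0^sp(u)\,\mathrm du\ge sp(s)+\int_0^s\!\!\int_u^sp_2(v)\,\mathrm dv\,\mathrm du=sp(s)+\int_0^svp_2(v)\,\mathrm dv.\quad ■$$

**Theorem 4.3** *For a random starting cost and any fixed $d>0$,*
$$\Pr(\lambda^+=\lambda^*)\ge\Big(1-\frac1n\Big)^{n-1}>\frac1e.$$

*Proof.* The function $S$ falls continuously from one to zero, so some $s$ has $g(s)=1-1/n$. Apply Proposition 4.2 and (3) at this $s$. ■

**Example 3** Let $n=2$, $a=0$ and $d=\mathbf 1$. Let $F=\{e_1,e_2,\mathbf 1\}$, with $w$-values $3,3,5$, so that $|K|=17/2$. Up to null sets, the exit solution is unlisted exactly when $|c_1-c_2|<1$ and $c_1,c_2<2$. This set has area $3$. Hence $\Pr(\lambda^+=\lambda^*)=11/17$.

We now turn to the size of the error when the exit solution is missed.

**Proposition 4.4** *For all $\varepsilon,s>0$,*
$$\Pr(\lambda^-\le\varepsilon,\ \lambda^+>s)\le\frac\varepsilon s\Pr(\lambda^-\le\varepsilon).$$

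*Proof.* Let $A$ be the event on the left, and define
$$H_j=\{c'\in K:\pi_jc'\in\pi_jA,\ r_j(c')\le sm_j(c')\}.$$
Every $c\in A$ has $r_j(c)>sm_j(c)$. So $H_j$ meets the line $c+\mathbb Re_j$ in a segment of length $sm_j(c)$ lying above $c$. It follows that $\lambda^-\le\varepsilon$ on $H_j$, and that
$$\int_{H_j}\frac{\mathrm dc'}{m_j(c')}=s|\pi_jA|. \tag{9}$$

Suppose $c'\in H_i\cap H_j$ and $x^i(c')\ne x^j(c')$. These two solutions cannot both have ones in both positions $i$ and $j$, since each would then be ranked before the other. By symmetry, assume the $j$-th entry of $x^i(c')$ is zero. Lower $c'_j$ to reach a point $c\in A$. Lemma 2.1(ii) gives $r_i(c)\le sm_i(c)$, contradicting $\lambda^+(c)>s$.

Thus all $j$ with $c'\in H_j$ share the same solution $x^j(c')$, and $\sum_{j:\,c'\in H_j}d_j/m_j(c')\le1$. Multiplying (9) by $d_j/|K|$ and summing gives $s\sigma(A)\le\Pr(\lambda^-\le\varepsilon)$. Now apply Proposition 3.1. ■

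**Theorem 4.5** *For a random starting cost, any fixed $d>0$ and any $R\ge3$,*
$$\Pr(\lambda^+>R\lambda^*)\le\Pr(\lambda^+>R\lambda^-)\le\frac{7+2\log_2\ln R}{R}.$$

*Proof.* The first inequality holds because $\lambda^-\le\lambda^*$. Put $\varepsilon_k=2^k/\beta$ for $k\in\mathbb Z$, and $\ell=\lceil\log_2\ln R\rceil$. By (2),
$$\Pr(\lambda^->\varepsilon_\ell)\le S(\varepsilon_\ell)\le e^{-2^\ell}\le1/R.$$
Proposition 4.4 with $s=R\varepsilon_{k-1}$, followed by Proposition 3.1, gives
$$\Pr(\varepsilon_{k-1}<\lambda^-\le\varepsilon_k,\ \lambda^+>R\lambda^-)\le\frac2R\min\{2^k,1\}.$$
The sum over $k\le\ell$ is $(4+2\ell)/R$. Since $\lambda^->0$ almost surely, the total is at most $(5+2\ell)/R$. ■

This bound cannot be improved by more than logarithmic factors.

**Example 4** Let $a=0$, $d=\mathbf 1$ and $F=\{e_1,\dots,e_n,\mathbf 1\}$. Set $w(\mathbf 1)=1$ and $w(e_j)=\alpha=(\ln n+3)/n$. Write $\zeta=1-\sum_jc_j$, and let
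$$E=\{c\ge0:\ \alpha<\zeta\le\alpha+1/n,\ \max_jc_j\le\alpha-1/n\}.$$
On $E$ we have $x^j=e_j$ for every $j$. Hence $\lambda^+\ge1/n$, whereas $\lambda^*\le\zeta/n\le(\ln n+4)/n^2$.

Let $\Delta=\{c\ge0:\zeta\ge0\}$. Since $E\subseteq K\subseteq\Delta$, we have $\Pr(E)\ge|E|/|\Delta|$. For a uniform point of $\Delta$, the event $\zeta>t$ has probability $(1-t)^n$. The condition on $\zeta$ thus has probability asymptotic to $(e^{-3}-e^{-4})/n$. Given $\zeta$, the event $c_j>t$ has probability at most $(1-t)^{n-1}$. By a union bound, the condition on $\max_jc_j$ then fails with probability at most $e^{-2}+o(1)$.

So $\Pr(E)=\Omega(1/n)$. Taking $R=n/(\ln n+5)$ gives
$$\Pr(\lambda^+>R\lambda^*)=\Omega\Big(\frac1{R\ln R}\Big).$$

## 5 The Uncertainty Region and the Solution List

We now regard $d$ as the actual error in the costs, so that the true cost is $c+d$. Let
$$q=\Pr(c+d\notin C)=1-S(1),\qquad L=\ln\frac1{1-q},$$
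where we assume $q<1$. For small $q$, we have $L=q+O(q^2)$.

**Theorem 5.1** *For a random starting cost and any fixed $d>0$ with $q<1$,*
$$\Pr\big(c+d\in C^+(c)\setminus C^-(c)\big)\le qL.$$

*Proof.* The probability equals $\Pr(\lambda^-<1)-\Pr(\lambda^+<1)$. By Proposition 3.1 and (2), the first term is at most $\beta\le L$. Since $\lambda^*$ has no atoms, Proposition 4.2 and (3) show that the second is at least $p(1)\ge(1-q)L$. ■

It is proposed in [9] to use the best stored solution in place of re-optimization. This too fails only with second-order probability.

**Theorem 5.2** *For a random starting cost and any fixed $d>0$ with $q<1$, the probability that none of $0,x^1(c),\dots,x^n(c)$ is optimal for $P(c+d)$ is at most $L^2$.*

*Proof.* Suppose none is optimal, and let $x$ be the first minimizer of $r(\cdot,c+d)$ in the order on $F$. Then $r(x,c+d)<0$, and $x$ is optimal for $P(c+d)$. Every $j$ with $x_j=1$ satisfies
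$$x=x^j(c+d)\ne x^j(c),\qquad r_j(c)\le r(x,c)<d\cdot x=m_j(c+d).$$
The indicator of failure is therefore at most
$$\sum_j\frac{d_j}{m_j(c+d)}\ \mathbb 1[x^j(c+d)\ne x^j(c)]\ \mathbb 1[r_j(c)<m_j(c+d)].$$
Along a line parallel to $e_j$, only the last factor of the $j$-th term varies. Within $K$, it is nonzero on a set of length at most $m_j(c+d)$. Integrate along these lines, and then apply Lemma 4.1 with $Q=\pi_jK$ and $u=1$. The failure probability is at most $p_2(0)$, and Lemma 2.3 gives $p_2(0)\le\beta^2\le L^2$. ■

Both bounds have the right order. In Example 2, take $d=(t/n)\mathbf 1$ with $0<t<1$, and let $n\to\infty$. Then $q\to1-e^{-t}$. Since $C^+(c)=C$ almost surely, the probability in Theorem 5.1 is $t-q$. The list fails when at least two tolerances are below $t/n$, which has limiting probability $1-(1+t)e^{-t}$. As $t\downarrow0$, both limits are asymptotic to $q^2/2$.

### 5.1 Random Instances

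So far the solution was fixed before the cost was drawn. Suppose instead that we draw $c$ from a density and solve $P(c)$. Its optimal vector $x^*$ is almost surely unique. We define tolerances and neighborhoods after complementing $x^*$ to zero. In the original variables, the direction then has entries $(1-2x_j^*)d_j$. A variable that cannot be flipped has infinite tolerance and contributes no inequality.

**Corollary 5.3** *Let $c$ be uniform on a full-dimensional box $B$, and fix $d>0$. Theorems 3.2, 3.3, 4.3 and 4.5 hold for the largest steps $\bar\lambda^-,\bar\lambda^*,\bar\lambda^+$ that stay in $C^-(c)\cap B$, $C\cap B$ and $C^+(c)\cap B$.*

*Proof.* Condition on a value of $x^*$ that has positive probability, and complement it to zero. Write the reflected box as $B=\prod_j[a_j,b_j]$. Then $c$ is uniform on $C\cap B$. Since this set has an interior point, its lower corner $a$ is interior to $C$.

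Add each $e_j$ to $F$ with $w(e_j)=b_j$, keeping the smaller value if $e_j$ is already present. Now $c$ is a random starting cost for the enlarged problem, whose quantities we mark with a tilde. Its tolerances are $\min\{r_j,b_j-c_j\}$. Almost surely, each $\tilde x^j$ is either $x^j$ with its old regret, or $e_j$ with regret $b_j-c_j$. Hence
$$\tilde\lambda^-\le\bar\lambda^-\le\bar\lambda^*=\tilde\lambda^*\le\bar\lambda^+\le\tilde\lambda^+.$$
The four bounds pass from the enlarged problem to the barred quantities. They are preserved by averaging over $x^*$. ■

The intersection with $B$ cannot be omitted, since a tiny box around the cost in Example 1 reproduces an error close to $n$. For general bounded densities, with no truncation, there is still an absolute guarantee.

**Proposition 5.4** *Let the $c_j$ be independent with densities at most $\phi$, and fix $d>0$. For every $\varepsilon>0$,*
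$$\Pr(\lambda^-\le\varepsilon)\le2\phi\varepsilon\sum_jd_j.$$

*Proof.* Inequality (4) holds almost everywhere on $\{\lambda^-\le\varepsilon\}$, and variables that cannot be flipped contribute nothing to it. For any other $j$, almost every line parallel to $e_j$ splits at a threshold into two half-lines, on each of which $x^*$ is constant. The distance to the threshold is $r_j$. After complementing, the proof of (5) applies to each half-line. Thus $\mathbb 1[0<r_j\le T]/T$, read as zero when $T=0$, has conditional expectation at most $2\phi$ given the other coordinates. Take expectations in (4). ■

For $d=\mathbf 1$, this says that with probability at least $1-2n\phi\varepsilon$, we have $r_{(k)}>k\varepsilon$ for all $k$ simultaneously. The case $k=1$ alone, with the same probability bound, is the isolation lemma of Beier and Vöcking [2].

## 6 Conclusions and Further Research

For a random starting cost and a fixed positive direction, the neighborhoods of [9] have guarantees that do not deteriorate with the size of the problem. The unconstrained problem is a worst case for the mean reach of the inner neighborhood. The outer neighborhood is exact with constant probability, but its large errors can be much more likely than those of the inner one.

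Two questions about the outer neighborhood remain open. The best universal lower bound on $\Pr(\lambda^+=\lambda^*)$ lies between $1/e$ and $11/17$, and we have not determined it. We also do not know whether $\mathbb E\lambda^+/\mathbb E\lambda^*$ is bounded by an absolute constant.
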